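# On the Lifetime of a Full-Duplex Aloha Network Beyond Its Stability Limit

Claude

*Autonomous unpublished manuscript*

*Abstract*— This paper determines how long a large mobile Aloha network can carry more traffic than its saturation throughput. We consider a Poisson field of full-duplex node pairs with ideal self-interference cancellation and initially empty buffers. Each pair moves at its own constant velocity plus a random jitter, and the velocity law is bounded and gives no mass to any line. The analysis is asymptotic in high mobility, measured by the mean number $N$ of pairs in a square whose side is one mobility step. For every fixed arrival rate above saturation the network eventually collapses. We identify thresholds $a_0\ge a_1\ge\cdots$ such that, for rates in $(a_{k+1},a_k)$ and sufficiently small jitter, the collapse takes $\exp(\Theta(N^{2^k}))$ slots. The power of $N$ thus doubles at each threshold, and it becomes arbitrarily large in dense networks. The thresholds are set by repeated half-plane cuts of the velocity law. The results also hold for the half-duplex bipolar model.

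## I. INTRODUCTION

The stability of buffered Aloha in large mobile networks is usually assessed by comparing the arrival rate $a$ with the throughput $a_{\rm sat}$ of a saturated system. The criterion $a<a_{\rm sat}$ was given for half-duplex (HD) links in [1] and for full-duplex (FD) ones in [2], treating the interference in different slots as independent. Outside this region, [2] describes the network as reaching saturation after a transient. In dense networks, however, the associated mean-field equations have a lightly loaded solution at rates far above $a_{\rm sat}$, and they converge to it from empty buffers. Two questions follow. Does a network of moving nodes ever leave this state? If so, after how long? The answers decide whether the stability boundary matters in operation.

Exit times from a lightly loaded state have been studied for a single channel [3] and a single cell [4]. Multiple mean-field equilibria are known for buffered Aloha [5], and metastability for networks with mobile servers [6]. For a queue among moving Poisson interferers, [7] gives a stability condition that does not depend on speed. We know of no earlier estimate of the lifetime of a spatially infinite Aloha network. The usual nucleation picture suggests $e^{\Theta(N)}$ slots, the waiting time for one fluctuation involving $N$ nodes.

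We show that this picture fails when fast nodes keep their velocity up to a small jitter. A congested region exports backlogged nodes, but a point at its edge receives them from only part of the directions. If this is too little to jam the point, the region can grow only by fresh nucleations among its neighbours, which may face the same obstacle in turn. Each such level squares the logarithm of the lifetime. We prove matching upper and lower bounds on the order of this logarithm, for any number of levels and without assuming independence between slots or queues.

Several ideas come from lattice systems. The erosion argument uses Toom's criterion [8] and a merging procedure in the spirit of [9]. Growth by lower-level nucleation is familiar from bootstrap percolation [10]. That noise can defeat an eroder with more than two states is analysed in [11]. For sliding spin chains, [12] argues for a memory time exponential in the squared inverse temperature, an analogue of our case $k=1$.

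## II. SYSTEM MODEL

The network consists of clusters, each made of two terminals at distance $r$. In slot $t=0,1,\dots$ the midpoint of cluster $i$ is at $\sigma X_i(t)\in\mathbb R^2$, and its orientation is drawn afresh, uniformly. The points $X_i(-1)$ form a Poisson process of intensity
$$N=\lambda\sigma^2 ,$$
so the physical density is $\lambda$. Clusters move according to
$$X_i(t)=X_i(t-1)+V_i+\xi_i(t).$$
The velocities $V_i$ are i.i.d. with a law $\nu$ on the closed unit disc $\mathbb D$ that gives no mass to any line. An example is unit speed in a uniform direction. The jitters $\xi_i(t)$ are i.i.d. and centred, with a Lipschitz density $f$ supported in $\{|x|\le\varepsilon\}$, where $\varepsilon\le1$. High mobility means $\sigma\to\infty$ with all other parameters fixed.

Traffic, access and channel are as in [2]. In each slot a terminal generates a packet for its peer with probability $a\in(0,1)$. If its infinite buffer is non-empty, it transmits with probability $q\in(0,1]$. Links have path-loss exponent $\alpha>2$, independent Rayleigh fading, no noise and decoding threshold $\theta$. Self-interference is cancelled perfectly.

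Let $S_i(t)\in\{0,1\}^2$ indicate whether a packet from each terminal of cluster $i$ would be decoded. Given all positions and the set of transmitters, these bits are independent. Each equals 1 with probability
$$\prod\,(1+\theta r^\alpha d^{-\alpha})^{-1},\tag{1}$$
where $d$ runs over the distances from the receiver to the transmitters of other clusters. With access coins $U_i(t)$ and arrival coins $A_i(t)$, the queues obey, componentwise,
$$Q_i(t+1)=\big(Q_i(t)-U_i(t)S_i(t)\big)^++A_i(t),\qquad Q_i(0)=0.\tag{2}$$
We write $\#Q_i$ for the number of non-empty queues in cluster $i$, and $Q(t)$ for the queue of a typical terminal.

*Remark 1:* If each bit is generated from a uniform variable through (1), the dynamics are monotone in the queues and in the arrivals. In particular, $Q(t)$ is stochastically increasing in $t$.

*Remark 2:* In the HD *bipolar* model of [1], only one terminal per cluster has traffic. All statements and proofs below apply to it on deleting the second component of the queues, of the bits and of the vectors $b$.

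*Definition:* The network is *stable* if $Q(t)$ has a proper limiting distribution. Its *lifetime* is $T=\min\{t:\mathbb P(Q(t)>N)\ge1/2\}$.

## III. LIFETIME OF A FD NETWORK

For $b=(b_1,b_2)$ with $b_1\ge b_2\ge0$, consider a Poisson field in which the clusters with at least $m$ non-empty queues have density $\lambda b_m$. Let $\Pi_b$ be the law of the two bits of a cluster placed in this field. It is continuous and stochastically decreasing in $b$, and each bit has mean
$$p(b)=\exp\big(-\lambda\,[\,q(b_1+b_2)\Omega_1-q^2b_2(2\Omega_1-\Omega_2)\,]\big).\tag{3}$$
Here $\Omega_m$ is the integral, over its location, of the probability that a cluster with $m$ transmitters blocks a given reception. These are the constants of [2], [13], and by definition $\Omega_1\le\Omega_2\le2\Omega_1$. The saturation throughput is
$$a_{\rm sat}=qe^{-G},\qquad G=\lambda q\big(2\Omega_1+q(\Omega_2-2\Omega_1)\big).$$
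In the bipolar model, $G=\lambda q\Omega_1$ and $p(b)=e^{-Gb}$.

For $w\in(0,1]$, the *$w$-system* is the mean-field network in which a fraction $1-w$ of the clusters is kept saturated. Formally, a single cluster $\hat Q(t)$ follows (2) with independent bits of law $\Pi_{b(t)}$, where
$$b_m(t)=1-w+w\,\mathbb P(\#\hat Q(t)\ge m).\tag{4}$$
By monotonicity, $b(t)$ increases to a limit $b(\infty)$, and the law of $\hat Q(t)$ increases to an invariant law, possibly with mass at infinity. If $a<qp(b(\infty))$, the limit is the stationary law for $\Pi_{b(\infty)}$ and the $w$-system is stable. Otherwise neither queue has a finite invariant measure, so both diverge and $b(\infty)=(1,1)$. Let $a^*(w)$ be the supremum of the stable rates. It is non-decreasing in $w$ and at least $a_{\rm sat}$.

The relevant values of $w$ depend only on $\nu$. For $K\subset\mathbb D$ set
$$w_0(K)=\nu(K),\qquad w_{k+1}(K)=\inf_{v\in\mathbb D}\ \sup_{H:\,v\in\partial H}\ w_k(K\cap H),\tag{5}$$
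where $H$ ranges over closed half-planes. Define
$$w_k=w_k(\mathbb D),\qquad a_k=a^*(w_k).$$
Thus $1-w_1$ is the maximal Tukey depth of $\nu$, and $w_1=1/2$ if $\nu$ is centrally symmetric.

*Theorem 1:* Fix $\lambda,q,r,\alpha,\theta,\nu,a$ and an integer $k\ge0$.

(i) If $a<a_k$, there is $\varepsilon_0>0$ such that the following holds. For each jitter law with $\varepsilon\le\varepsilon_0$ there are $c,C>0$ such that, for large $\sigma$,
$$\mathbb P(Q(t)>x)\le Ce^{-cx}+e^{-cN}\qquad\text{for all }x\ge0,\ t\le\exp\big(cN^{2^k}\big).$$

(ii) If $a>a_{k+1}$, then for each jitter law there is $C$ such that the following holds. As $\sigma\to\infty$, uniformly in $t\ge\exp(CN^{2^k})$, we have $\mathbb P(Q(t)\le e^N)\to0$ and the throughput per terminal in slot $t$ tends to $a_{\rm sat}$. For large $\sigma$ the network is unstable.

*Corollary 1:* If $a_{k+1}<a<a_k$ and $\varepsilon\le\varepsilon_0$, then $\log T=\Theta\big(N^{2^k}\big)$ as $\sigma\to\infty$.

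The theorem is proved in Secs. IV–VI. We first locate the thresholds. Let $\varphi(x)=1$ for $x\le1$ and $\varphi(x)=e^{x-1}/x$ for $x\ge1$.

*Lemma 1:* We have $\frac12w_k\le w_{k+1}\le\frac23w_k$ and
$$(1-q/2)\,\varphi(w_kG)\le a_k/a_{\rm sat}\le\varphi(w_kG),\tag{6}$$
with equality on the right in the bipolar model. Hence $a_k=a_{\rm sat}$ for $k\ge\log_{3/2}G$. The window $(a_{k+1},a_k)$ is non-empty if $G\ge2^{k+2}$, and in the bipolar model already if $G>2^k$.

*Proof:* One side of any line carries at least half of a measure. By the centrepoint theorem [14], a finite planar measure has a point such that every closed half-plane through it carries at least a third. Since $\nu$ charges no line, $\frac12w_0(K)\le w_1(K)\le\frac23w_0(K)$ for all $K$. These inequalities propagate through (5).

Let $x$ be the probability that a given queue of $\hat Q$ is non-empty, and put $G'=2\lambda q\Omega_1$ (or $G'=G$ in the bipolar model). By (3) and (4), $-\log p(b)$ lies between $(1-w)G+wGx$ and $(1-w)G+wG'x$. In a stable $w$-system, flow balance therefore gives
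$$a\le a_{\rm sat}\,xe^{wG(1-x)}\le a_{\rm sat}\,\varphi(wG).$$
Conversely, suppose $a<x_0\mu_0$ for some $x_0\le1$, where $\mu_0=qe^{-(1-w)G-wG'x_0}$. A stationary queue with service probability $\mu_0$ is non-empty with probability $a/\mu_0<x_0$. By induction on $t$ it dominates each queue of $\hat Q$, so the $w$-system is stable. Optimising over $x_0$ gives $a^*(w)\ge(G/G')\,a_{\rm sat}\varphi(wG)$, and $G/G'\ge1-q/2$.

The claims on the windows follow because $\varphi$ increases strictly on $[1,\infty)$ and $\varphi(x)>2\varphi(2x/3)$ for $x\ge4$. ∎

We will use two continuity facts. First, $|w_k(K)-w_k(K')|\le\nu(K\triangle K')$, by induction on $k$. Second, the $\nu$-mass of a strip tends to zero with its width, uniformly in its position, by compactness.

## IV. DECOUPLING THE QUEUES

From now on $N$ is large, and $c,C$ denote positive constants that do not depend on $\sigma$ or $t$. A *point* is a pair $z=(y,t)\in\mathbb R^2\times\{0,1,\dots\}$. Distances and balls $B(z,R)$ are Euclidean in space-time. A *cell* is a unit lattice square in one slot, identified with its corner.

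Let $\mathcal F_t$ be the history before slot $t$, including the velocities. Let $\omega_i(t)$ collect the jitter, orientation, access coins and arrival coins of cluster $i$ in slot $t$. Put $M_i(t)=X_i(t-1)+V_i$, and say that $i$ is *in range* of $z$ if $f(y-M_i(t))>0$. With $g(x)=(1+|x|)^{-\alpha}$, define
$$b_m(z)=\frac1N\sum_if(y-M_i(t))\mathbf 1\{\#Q_i(t)\ge m\},\qquad\rho(z)=\frac1N\sum_ig(y-M_i(t)),$$
and let $\rho_0=2\int g$. The only property of the queues used in this section is that $Q_i(t)$ is $\mathcal F_t$-measurable.

Within a slot, write $g_{ij}=g(\sigma(X_i-X_j))$ and $I_i=\sum_{j\ne i}g_{ij}$. Fix $\chi\in(0,1)$. Using independent coins, let $\tilde S_i=S_i$ with probability $e^{-\chi I_i}$, and let $\tilde S_i$ be an erasure symbol $*$ otherwise. The erasures limit the influence that one cluster can have on a crowd of others.

*Lemma 2:* Suppose $z=(X_i(t),t)$ has $\rho(z)\le\rho_0$. Given $\mathcal F_t$ and $\omega_i(t)$, the mean of $I_i$ is at most $C$, and the law of $\tilde S_i$ is within $C\chi+o(1)$ of $\Pi_{b(z)}$ in total variation. Here $C$ does not depend on $\chi$, and $o(1)$ is uniform as $\sigma\to\infty$.

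*Proof:* Fix one or both receivers of $i$. Let $\psi_j(x)\le Cg(x)$ be the probability that cluster $j$, at physical offset $x$, blocks at least one of them. It depends on $j$ only through $\#Q_j(t)$. The probability that none is blocked is $\prod_{j\ne i}(1-e_j)$, where
$$e_j=\sigma^{-2}\!\int\!\psi_j(x)f(y-M_j+x/\sigma)\,dx=\frac\lambda N\Big(f(y-M_j)\!\int\!\psi_j+o(1)\,g(y-M_j)\Big).$$
For $|y-M_j|\le3$ the estimate follows from the Lipschitz property of $f$ and dominated convergence. Otherwise $f(y-M_j)=0$ and $e_j\le C(\sigma|y-M_j|)^{-\alpha}$, which suffices because $\alpha>2$.

Thus $e_j=O(1/N)$ and $\sum e_j\le C$, so the product is $\exp(-\sum e_j)+o(1)$. Up to $o(1)$, this is the corresponding probability under $\Pi_{b(z)}$. The three such probabilities determine the law of $S_i$. The same computation with $g$ in place of $\psi_j$ bounds the mean of $I_i$, and hence the erasure probability. ∎

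A *reference variable* $W_i(t)$ takes values in a fixed finite set. It is drawn from $\tilde S_i(t)$, with fresh randomness, through a kernel that depends on $\mathcal F_t$ and $\omega_i(t)$. We require that:

- given $\mathcal F_t$ and $\omega_i(t)$, it has a fixed law that does not depend on $\sigma$;
- the kernel ignores $\tilde S_i(t)$ when $\rho(X_i(t),t)>\rho_0$.

We include $W_i(t)$ in $\mathcal F_{t+1}$. The *record* $(\omega_i(t),W_i(t))_{t\ge0}$ of one cluster is then an i.i.d. sequence. Different records are dependent, but for large deviations they behave like independent ones.

*Lemma 3:* There is a constant $\tau\in(0,1)$ with the following property. For finitely many clusters $i$, let $Y_i$ be a bounded positive function of $X_i(-1)$, $V_i$ and a finite part of the record of $i$. Then
$$\mathbb E\Big[\prod_iY_i^{\tau}\,\Big|\,\mathcal F_0\Big]\le\prod_i\mathbb E[Y_i\mid\mathcal F_0]^{\tau}.$$

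*Proof:* It suffices to show that $\prod_i\mathbb E[Y_i|\mathcal F_t]^\tau$ is a supermartingale. We may therefore condition on $\mathcal F_t$ and assume that $Y_i$ is a function of $(\omega_i,W_i)$ in slot $t$.

Write $Y_i=\mathbb E[Y_i|\omega_i]\,(1+u_i)$. Then $u_i$ is centred given $\omega_i$. As $W_i$ has a fixed finite law, $c_i(\omega_i)=\max_{W_i}|u_i|$ satisfies $c_i\le C$ and $\mathbb Ec_i^2\le C\,\mathbb Eu_i^2$. Set $c_i=0$ for the other clusters. The $\omega_i$ are independent, so by the Cauchy–Schwarz and Jensen inequalities it is enough to prove $\mathbb E\prod(1+u_i)^{s}\le1$ for $s=2\tau$.

For $s\le1/2$, Taylor's formula gives $(1+u_i)^s\le1+s(u_i-cu_i^2)$. The $W_i$ are independent given $\omega=(\omega_j)_j$. Hence
$$\mathbb E\prod_i(1+u_i)^s\le\mathbb Ee^{sF},\qquad F=\sum_i\mathbb E[u_i-cu_i^2\mid\omega],\qquad\mathbb EF\le-c'\sum_i\mathbb Ec_i^2.\tag{7}$$

Let $F^{(j)}$ be $F$ with $\omega_j$ resampled, and mark resampled quantities by a prime. Delete cluster $j$ and reinsert it with its new data, keeping all kernels fixed. By (1), this changes the law of $\tilde S_i$ given $\omega$ by at most $C(g_{ij}+g'_{ij})e^{-\chi I_i}$. Therefore
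$$|F-F^{(j)}|\le C(c_j+c_j')+C\sum_{i\ne j}{}^{\!\circ}\ c_i\,(g_{ij}+g_{ij}')\,e^{-\chi I_i},$$
where $\circ$ restricts the sum to clusters with $\rho(X_i,t)\le\rho_0$.

A square of side $1/\sigma$ holding $n$ clusters contributes at most $ne^{-c(n-1)}\le C$ to $\sum_ie^{-\chi I_i}$. So $\sum_i(g_{ij}+g'_{ij})e^{-\chi I_i}\le C$ for every $j$. For each $i$ in the restricted sum we also have $\sum_jg_{ij}e^{-\chi I_i}=I_ie^{-\chi I_i}\le C$, and $\sum_j\mathbb E[g'_{ij}|\omega]\le C$ by Lemma 2. Cauchy–Schwarz now yields
$$\mathcal V:=\sum_j\mathbb E\big[(F-F^{(j)})^2\mid\omega\big]\le C\sum_i(c_i^2+\mathbb Ec_i^2).$$

The exponential Efron–Stein inequality [15, Th. 2] gives, for a function of independent variables and $0<s<1$,
$$\log\mathbb Ee^{s(F-\mathbb EF)}\le\frac{s}{1-s}\log\mathbb Ee^{s\mathcal V}.$$
It extends to our bounded $F$ of countably many variables by conditioning on finitely many and passing to the limit. Since the $c_i$ are bounded and independent, the right side is at most $Cs^2\sum\mathbb Ec_i^2$. With (7), this gives $\mathbb Ee^{sF}\le1$ for a small constant $s$. ∎

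A *test function* $\Phi_i(t)\in[0,1]$ is a function of $t$, $V_i$ and the record of $i$ before slot $t$. Fix finitely many test functions and a tolerance $\delta_0>0$. A point $z=(y,t)$ is *bad* if $\rho(z)>\rho_0$ or if, for one of them,
$$\Big|\frac1N\sum_if(y-M_i(t))\Phi_i(t)-\mathbb E\Phi(t)\Big|>\delta_0.$$
A cell is bad if it contains a bad point. A finite set $Z$ of cells is *spread* if $\sum_{z\in Z}(1+|x-z|)^{-1}\le3$ for all $x\in\mathbb R^3$.

*Lemma 4:* If $Z$ is spread, all its cells are bad with probability at most $e^{-cN|Z|}$.

*Proof:* For $|y-y'|\le1$ we have $|f(y)-f(y')|\le C|y-y'|g(y)$ and $g(y')\le(1+|y-y'|)^\alpha g(y)$. So a bad cell contains a point of a fixed fine grid at which $\rho>\frac34\rho_0$, or at which a test deviates by more than $\delta_0/2$. At the cost of a factor $C^{|Z|}$, fix in each cell the grid point, the violated condition and its sign.

Adding these conditions gives $\sum_i\Psi_i\ge\mathbb E\sum_i\Psi_i+cN|Z|$. Here $\Psi_i$ depends on the data of cluster $i$ alone, and
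$$|\Psi_i|\le C\,\Sigma_i,\qquad\Sigma_i=\sum_{(y,t)\in Z}g(y-M_i(t)).$$

Let $\langle\cdot\rangle$ denote expectation for one cluster, integrated over its initial position. Then $\langle\Sigma\rangle=|Z|\int g$. Steps have length at most 2, and $\sup f^{*s}\le C/s$, as for any bounded planar density. So for $z'=(y',t')$ with $t'\ge t$,
$$\mathbb E\big[g(y'-M(t'))\mid V,\ M(t)=x\big]\le C\big(1+|z'-(x,t)|\big)^{-1}.$$
These bounds sum to at most $C$ over $Z$. Expanding $\Sigma^n$ in time order and using the Markov property, as in Khas'minskii's lemma, gives $\langle\Sigma^n\rangle\le n!\,C^n|Z|$.

Apply Lemma 3 to $Y_i=e^{\vartheta\Psi_i}$, passing to all clusters by Fatou's lemma. The Poisson generating functional and the inequality $x^\tau-1\le\tau(x-1)$ give, for small $\vartheta>0$,
$$\log\mathbb Ee^{\tau\vartheta\sum\Psi_i}\le\tau N\langle e^{\vartheta\Psi}-1\rangle\le\tau\vartheta\,\mathbb E\sum\Psi_i+C\vartheta^2N|Z|.$$
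Chernoff's bound with a small constant $\vartheta$ concludes the proof. ∎

## V. A LOWER BOUND ON THE LIFETIME

This section proves Theorem 1(i).

### A. Reference queues

Choose $a'\in(a,a_k)$, and let $b^*=b(\infty)$ for the $w_k$-system at rate $a'$. Then $b^*$ satisfies (4) with the stationary queues for $a'$ and $\Pi_{b^*}$. Thinning the arrivals to rate $a$ strictly lowers both probabilities in (4). Indeed, with positive probability both queues are empty and then both receive a packet that the thinning removes.

Let $W(t)$ be i.i.d., equal to $(0,0)$ with probability $\delta$ and drawn from $\Pi_{b^*}$ otherwise. Define, componentwise,
$$\bar Q(t)=\max_{0\le s\le t}\Big[\sum_{j=1}^{s}A(t-j)-\sum_{j=1}^{s-1}U(t-j)W(t-j)+\lfloor\eta s\rfloor\Big].\tag{8}$$
Without the last term, this is Loynes' solution of (2) with bits $W$. It is bounded by its version with an infinite past. The drift is negative, so as $\delta,\eta\downarrow0$ that version decreases a.s. to the stationary queues at rate $a$. We can thus fix $\delta,\eta,\delta_0>0$ and $w\in(0,w_k)$ such that, for all $t$, each component of $\bar Q(t)$ has tail at most $Ce^{-cx}$ and
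$$1-w+w\,\mathbb P(\#\bar Q(t)\ge m)\le b^*_m-\delta_0,\qquad m=1,2.\tag{9}$$

Read the erasure $*$ as $(0,0)$. On every non-trivial increasing event, the law of $W$ falls short of $\Pi_{b^*}$ by at least $\delta\,\Pi_{b^*}(1,1)>0$. So for small $\chi$, Lemma 2 and Strassen's coupling theorem provide reference variables with this law such that
$$W_i(t)\le S_i(t)\quad\text{whenever }\rho\le\rho_0\text{ and }b\le b^*\text{ at }(X_i(t),t).\tag{10}$$

### B. Tracing congestion backwards

Suppose $K\subset\mathbb D$ is compact and convex with $w_{j+1}(K)>w$. For each $v\in\mathbb D$ there is a half-plane $H$ through $v$ with $w_j(K\cap H)>w$. By continuity we may shift $H$ slightly so that it excludes $v$. By compactness, finitely many of the resulting sets $K\cap H$ have empty intersection. Call them the *children* of $K$.

Starting from $\mathbb D$, this builds a finite tree of depth $k$ whose leaves have $\nu(K)>w$. Let $K^+$ be the closed $\varepsilon$-neighbourhood of $K$. Choose $\varepsilon_0$ so that, for $\varepsilon\le\varepsilon_0$, the children $K_j$ of every inner node satisfy $\bigcap_jK_j^+=\emptyset$.

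A *$K$-path* of length $s\ge1$ from $z_0$ consists of points $z_n=z_{n-1}-(v_n,1)$, $1\le n\le s$, with $v_n\in K^+$. A pair $(\mathcal C,\mathcal B)$ of sets of points *obeys rule $(K,\eta)$* if from every point of $\mathcal C\setminus\mathcal B$ there is a $K$-path with at least a fraction $\eta$ of its points in $\mathcal C$.

For each leaf $K$ and $m=1,2$, take the test function $\mathbf 1\{V\notin K\}+\mathbf 1\{V\in K,\ \#\bar Q(t)\ge m\}$. Let $\mathcal B_0$ be the set of bad points, and put
$$\mathcal C_0=\mathcal B_0\cup\{z:b(z)\not\le b^*\}.$$

The pair $(\mathcal C_0,\mathcal B_0)$ obeys rule $(K,\eta)$ for every leaf $K$. To see this, let $z=(y,t)\notin\mathcal B_0$ have no path of the required kind. The past of a cluster in range of $z$ with $V_i\in K$ is a $K$-path from $z$. For every $s$, it was thus in $\mathcal C_0$ in fewer than $\eta s$ of the last $s$ slots. By (8) and (10), $Q_i(t)\le\bar Q_i(t)$. Since $z$ is not bad, (9) gives $b(z)\le b^*$, so $z\notin\mathcal C_0$.

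The next two lemmas are deterministic. In both, $K_j$ are the children of a node $K$, we assume $n,\ell\ge1$, and the constants depend only on $\eta$ and the sets $K_j^+$.

*Lemma 5:* Let $(\mathcal A,\mathcal B)$ obey rule $(K_j,\eta)$ for every $j$. If $\mathcal B$ is covered by $n$ balls of radius $\ell$, then every point of $\mathcal A$ is within $e^{Cn}\ell$ of $\mathcal B$.

*Proof:* The closed convex cones $\hat K_j=\{s(v,1):s\ge0,\ v\in K_j^+\}$ have only the origin in common. Hence $\max_j\operatorname{dist}(x,\hat K_j)\ge c|x|$. For a set $F$, define
$$P(F)=\bigcap_j(F+\hat K_j)\supset F.$$
It follows that $P(F)$ lies within $C\operatorname{diam}F$ of any point of $F$. Moreover, $z\in P(F)$ whenever, for every $j$, some $K_j$-path from $z$ meets $P(F)$.

Split $\mathcal B$ into at most $n$ sets $F$ of diameter at most $2\ell$, and let $\Delta=\sum_F(1+\operatorname{diam}F)$. While two of the sets are within $C_1\Delta$ of each other, merge them and update $\Delta$. Each merge multiplies $\Delta$ by at most $1+C_1$, so at the end $\Delta\le3n\ell(1+C_1)^n$.

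We claim that $\mathcal A\subset\bigcup_FP(F)$ if $C_1$ is large. Otherwise take an earliest point $z\in\mathcal A$ outside this union. Then $z\notin\mathcal B$, so the rules give a path from $z$ for each $j$. Its points in $\mathcal A$ are earlier than $z$ and so lie in the union. A path has one point per slot, hence at most $C\Delta$ points in the union. These paths therefore have length at most $C\Delta/\eta$. For large $C_1$ only one set $P(F)$ is that close to $z$. All the paths meet it, so $z\in P(F)$, a contradiction. ∎

*Lemma 6:* Let $(\mathcal C,\mathcal B)$ obey rule $(K_j,\eta)$ for every $j$. For a large constant $C_2$, put $D=e^{C_2n}\ell$, $s_0=\lceil40nD/\eta\rceil$ and $R=6s_0$. Define
$$\mathcal B'=\{z:B(z,R)\text{ contains }n\text{ points of }\mathcal B\text{ pairwise more than }\ell\text{ apart}\},$$
$$\mathcal C'=\mathcal B'\cup\{z\in\mathcal C:\operatorname{dist}(z,\mathcal B)>D\}.$$
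Then $(\mathcal C',\mathcal B')$ obeys rule $(K,\eta/4)$.

*Proof:* If $z\notin\mathcal B'$, then $\mathcal B\cap B(z,R)$ is covered by $n$ balls of radius $\ell$.

Consider at most $s_0$ consecutive points of a path. They have diameter at most $R/2$. If one of them is in $\mathcal C\setminus\mathcal C'$, apply the covering at that point. It shows that all those in $\mathcal C\setminus\mathcal C'$ lie within $2D$ of one of $n$ centres, so there are at most $5nD$ of them. A path of length $s\ge s_0$ therefore has at most $10nDs/s_0\le\eta s/4$ points in $\mathcal C\setminus\mathcal C'$.

Now let $z\in\mathcal C'\setminus\mathcal B'$. Call a $K$-path *dense* if it ends in $\mathcal C$ and has at least a fraction $\eta/2$ of its points in $\mathcal C$. By the previous paragraph, a dense path from $z$ of length at least $s_0$ satisfies the new rule.

Suppose there is none. Let $\mathcal A$ consist of $z$ and the endpoints of dense paths from $z$, so that $\mathcal A\subset B(z,R)$. From $z'\in\mathcal A\setminus\mathcal B$, take the path given by rule $(K_j,\eta)$. At least half of its points in $\mathcal C$, namely those met last, are endpoints of dense initial segments. Concatenations of dense paths are dense, so these points lie in $\mathcal A$. Thus $(\mathcal A,\mathcal A\cap\mathcal B)$ obeys rule $(K_j,\eta/2)$ for every $j$. Lemma 5 gives $\operatorname{dist}(z,\mathcal B)\le D$, contradicting $z\in\mathcal C'\setminus\mathcal B'$. ∎

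### C. Proof of Theorem 1(i)

Let $n=\lfloor\gamma N\rfloor$ for a small $\gamma>0$, and put $n_i=n^{2^i}$ and $\ell_0=N^{2^k}$. Apply Lemma 6 up the tree. At step $i=0,\dots,k-1$ use the parameters $n_i,\ell_i$, call the resulting radii $D_i,R_i$, and set $\ell_{i+1}=8R_i$. We obtain pairs $(\mathcal C_i,\mathcal B_i)$ that obey rule $(K,4^{-i}\eta)$ for all nodes $K$ at depth $k-i$. For large $N$ we have $\log R_i\le Cn_i$, with $C$ independent of $\gamma$.

Suppose $z=(y,t)\in\mathcal C_0$. Either $z$ is within $D_i$ of $\mathcal B_i$ for some $i<k$, or $z\in\mathcal C_k$. In the second case we follow the rule of the root backwards. This must stop by slot 0, so $z$ is within $3t$ of $\mathcal B_k$.

A point of $\mathcal B_i$ is witnessed by $n_{i-1}$ points of $\mathcal B_{i-1}$, each of these by $n_{i-2}$ points of $\mathcal B_{i-2}$, and so on. This ends with
$$m_i=n_0\cdots n_{i-1}=n_i/n$$
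bad points. Those descending from one point of $\mathcal B_j$, $j\ge1$, are within $2R_{j-1}=\ell_j/4$ of it. So the $m_i$ bad points are pairwise more than $\ell_0\ge m_i$ apart, and their cells form a spread set.

There are $m_i/m_j$ witnesses of level $j$. Given the cell of the initial point, the number of choices for all the cells is therefore at most
$$\prod_{j<i}(CR_j)^{3m_i/m_j}\le\exp\Big(Cm_i\sum_{j<i}n_j/m_j\Big)\le e^{C'n_i}.$$
By Lemma 4, a given cell meets $\mathcal B_i$ with probability at most
$$e^{C'n_i-cNm_i}\le e^{-(c/\gamma-C')n_i}.$$
For $t\le e^{n_k}$, at most $e^{Cn_i}$ cells are close enough to a given cell of slot $t$ to matter at level $i$. Taking $\gamma$ small, that cell meets $\mathcal C_0$ with probability at most $(k+1)e^{-n}$.

The set $\mathcal C_0$ is defined in a translation-covariant way. By Campbell's formula and Cauchy–Schwarz, the typical cluster is in $\mathcal C_0$ in any given slot up to $e^{n_k}$ with probability at most $e^{-cN}$.

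If its queues exceed $\bar Q(t)$, then for some $s$ it was in $\mathcal C_0$ in at least $\eta s$ of the last $s$ slots. The same then holds with $\eta/2$ in place of $\eta$ and $s$ rounded up to a power of two. By Markov's inequality and a union bound over the $O(n_k)$ powers of two, this has probability at most $Cn_ke^{-cN}\le e^{-c'N}$. The tail bound for $\bar Q$ completes the proof. ∎

## VI. AN UPPER BOUND ON THE LIFETIME

This section proves Theorem 1(ii).

### A. Seeds and reference queues

Choose $a'\in(a_{k+1},a)$. Write each arrival coin as the maximum of independent coins $A'$ and $A''$ with means $a'$ and $a''>0$. Put $C_3=6^\alpha\rho_0$. Given the trajectories, all terminals of a cell holding at most $C_3N$ clusters have $A''=1$ with probability at least $(a'')^{2C_3N}=e^{-CN}$, independently over cells. Thin these events to exactly this probability, and use fresh coins in more crowded cells. The selected cells, called *seeds*, are i.i.d. and independent of the mobility, the fading and the coins $A',U$.

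By Remark 1 it suffices to bound from below the queues of a reduced network. Its arrivals are the $A'$, together with a forced arrival at each terminal of a seed holding at most $C_3N$ clusters. Sec. IV applies to this network conditionally on the seeds, with $A'$ as the arrival coins in $\omega_i$.

For $w>w_{k+1}$ and $\delta>0$, consider a perturbed version of (4). Start from $Q^0=0$ and set
$$b^j_m=1-w-\delta+w\,\mathbb P(\#Q^j\ge m).\tag{11}$$
Let $\Pi^j$ be the law that equals $(1,1)$ with probability $\delta$ and follows $\Pi_{b^j}$ otherwise. Obtain $Q^{j+1}$ from $Q^j$ by (2), with arrival rate $a'$ and bits of law $\Pi^j$. The vectors $b^j$ increase with $j$.

For $w=w_{k+1}$ and $\delta=0$ we have $b^j\to(1,1)$, and $a'>a_{\rm sat}$. By continuity we can therefore fix $J\ge1$, $w>w_{k+1}$ and $\delta>0$ such that $b^0>0$ and
$$\mu:=a'-q\big(\delta+(1-\delta)p(b^J)\big)>0.$$

Fix a coupling $W=(W^0\ge\dots\ge W^J)$ of the laws $\Pi^j$, and now read $*$ as $(1,1)$. As in (10), for small $\chi$ there are reference variables with this law such that
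$$S_i(t)\le W_i^j(t)\quad\text{whenever }\rho\le\rho_0\text{ and }b\ge b^j\text{ at }(X_i(t),t).\tag{12}$$
To build them, couple $\tilde S_i$ with $W^j$ for the largest such $j$, and draw the other coordinates from their conditional law. Call $z$ *jammed* if $\rho(z)\le\rho_0$ and $b(z)\ge b^J$.

Let $\eta\in(0,\mu/10)$ be a small constant, fixed in the proof of Lemma 8. A cluster is *regular* at slot $t$ if, for all $s\le t$ and both queues,
$$\Big|\sum_{j=1}^s\xi(t-j)\Big|\le\eta s+L,\qquad\sum_{j=1}^s\big(A'-UW^J\big)(t-j)\ge(\mu-\eta)s-L.$$
By the strong law we can choose $L$ so that this has probability at least $1-\delta/2$ for every $t$. If a cluster was at jammed points in all but $u$ of the last $s$ slots, then (2) and (12) give
$$Q_i(t)\ge\sum_{j=1}^s\big(A_i'-U_iW_i^J\big)(t-j)-u.\tag{13}$$

### B. Nested growth

Call $K\subset\mathbb D$ *0-weak* if $\nu(K)\le w$. Call it *$(j+1)$-weak* if there are $v_0\in\mathbb D$, $\gamma\in(0,1)$ and finitely many $j$-weak sets such that, for each unit vector $e$, one of them satisfies
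$$K_e\supset K\cap\{v:(v-v_0)\cdot e\le\gamma\}.$$

If $w_j(K)<w$, then $K$ is $j$-weak. This follows by induction: choose $v_0$ from (5), shift all half-planes through $v_0$ outwards by a small $2\gamma$, and keep a fine finite net of directions. So $\mathbb D$ is $(k+1)$-weak. Below we use only the finitely many sets that certify this.

As test functions, with tolerance $\delta/2$, take the constant 1 and
$$\mathbf 1\{V\notin K,\ \text{regular at }t\}+\mathbf 1\{V\in K,\ \#Q^j\ge m\}\tag{14}$$
for 0-weak $K$, $j\le J$ and $m=1,2$. Here $Q^j$ is computed from the last $j$ slots of the record, using the bits $W^0(t-j),\dots,W^{j-1}(t-1)$. For $t\ge j$, the mean of (14) is at least $b^j_m+\delta/2$. For $t<j$ we set (14) to zero.

We need four more terms.

- A point is *clean* if there is no bad point within distance $3J$.
- A set is *filled* if all its clean points are jammed.
- A set is *$K$-loaded* if, at each of its points, every regular cluster in range with $V\notin K$ has no empty queue.
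- A ball of radius $R$ is *quiet* if every trajectory with steps of length at most 2 has at most $\eta R$ unclean points in it.

A set of points with $t\ge1$ is filled if all cells within distance 3 of it are seeds. Indeed, at a clean point the bound $\rho\le\rho_0$ shows that the clusters in range come from cells holding at most $C_3N$ clusters. All of them have just received packets, so $b\ge1-\delta/2\ge b^J$.

*Lemma 7:* Fix $C_4$. Given the seeds, a ball of radius $1\le R\le\exp(N^{C_4})$ is quiet with probability at least $1-e^{-cN}$.

*Proof:* Let $\Delta=\lceil C\log(R+2)\rceil$ with $C$ large, and let $m=\lceil\eta R/\Delta\rceil$. If the ball is not quiet, take every $\Delta$-th unclean point of an offending trajectory and a bad cell near each. This gives $m$ bad cells with time gaps at least $\Delta/2$. They form a spread set, because $2+4(1+\log m)/\Delta\le3$.

The time gaps add up to at most $CR$, and each spatial gap is at most $C$ times the time gap. The number of such sequences is thus at most
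$$(CR)^3(CR/m)^{3m}\le(C'\Delta)^{C'm}=e^{O(m\log N)}.$$
Lemma 4 and a union bound conclude. ∎

Put $N_0=1$ and $N_j=N^{2^{j-1}}$ for $j\ge1$, so that $N+N_j^2\le2N_{j+1}$.

*Lemma 8:* Let $K$ be $j$-weak and $\eta$ small enough. There are constants $\Lambda,R_*,c,C$ such that the following holds whenever $R\ge R_*$ and $z$ has time coordinate at least $\Lambda R$. There is an increasing event $E$, depending only on the seeds in $B(z,\Lambda R)$, and a list of at most $(C\log R)^j$ balls with radii in $[1,\Lambda R]$, determined by the seeds, such that:

(a) if $E$ occurs, the listed balls are quiet and $B(z,\Lambda R)$ is $K$-loaded, then $B(z,R)$ is filled;

(b) $\mathbb P(E)\ge e^{-CN_j}$, and $\mathbb P(E)\ge1-\exp(-R^c)$ if $R\ge e^{CN_j}$.

*Proof:* We use induction on $j$.

*Base case.* Take $\Lambda=2$, $R_*=3J$, the certain event and the empty list. Let $(y,t)\in B(z,R)$ be clean. We show for $i=0,\dots,J$ that
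$$b(y',t-J+i)\ge b^i\quad\text{whenever }|y'-y|\le2(J-i).$$
A cluster in range of such a point spent its last $i$ slots at points covered by the earlier steps. By (12), its queues dominate $Q^i$. Together with the loading hypothesis, this shows that (14) is at most the indicator of having $m$ or more non-empty queues. The point is not bad, so the claim follows. For $i=J$ it says that $(y,t)$ is jammed.

*Growing a cone.* Let $K$ be $(j+1)$-weak with data $v_0,\gamma,K_e$. Let $\Lambda'$ be the largest constant $\Lambda$ of the sets $K_e$, and put $\zeta=\gamma/8$ and $s_1=\zeta\gamma/4$. For an apex $o$, define the cone
$$\Gamma(h)=o+\{(tv_0+y,\,t):0\le t\le h,\ |y|\le\zeta t\}.$$
Take a point $z'=o+h(v_0+y,1)$ of its top disc, and write $y=|y|e$ with $e$ a unit vector. For $v\in K\setminus K_e$, the relative velocity $u=v-v_0$ has $|u|\le2$ and $u\cdot e>\gamma$. For $0\le s\le s_1$ we get $|\zeta e-su|^2\le\zeta^2-s\zeta\gamma$ and $|su|\le\zeta/2$. Since $y$ lies on the segment from 0 to $\zeta e$, convexity gives
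$$|y-su|\le\zeta-s\gamma/2\le\zeta(1-s)-s\gamma/4.\tag{15}$$
So the backward ray from $z'$ with velocity $v$ runs inside $\Gamma(h)$, with margin $sh\gamma/4$ at time lag $sh$.

Suppose that $\Gamma(h)$ is filled and that $B(o,3h)$ is quiet and $K$-loaded. We claim that $B(z',3\Lambda'\kappa h)$ is $K_e$-loaded, provided $\kappa,\eta$ are small and $h\ge h_0$ is large.

Only velocities in $K\setminus K_e$ need attention. Take a regular cluster with such a velocity, in range of a point of this ball. Up to time lag $s_1h$ from $z'$, it stays within $C(\Lambda'\kappa+\eta)h+L+C$ of the ray. By (15), it is inside $\Gamma(h)$ at all lags between $\mu s_1h/8$ and $s_1h$. It is at jammed points in all but $3\eta h$ of these slots. By (13) and regularity, each of its queues is at least
$$\tfrac78\mu s_1h-C(\Lambda'\kappa+\eta)h-L-C>0,$$
which proves the claim.

The conditions on $\kappa$ and $\eta$ involve only $\mu,\gamma,\Lambda'$, and $\Lambda$ will depend only on $\gamma$. Hence one $\eta$ serves all the weak sets, and $L$ and $h_0$ are chosen afterwards.

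A bounded number of balls $B(z',3\kappa h)$, centred on the top disc, cover $\Gamma((1+\kappa)h)\setminus\Gamma(h)$. Apply the induction hypothesis to each of them with its set $K_e$. For $h=h_i:=h_0(1+\kappa)^i$, let $E_i(o)$ be the intersection of the resulting events. It depends only on the seeds in $B(o,3h_i)$. By the claim, if $E_i(o)$ occurs and the associated balls are quiet, the filling extends from $\Gamma(h_i)$ to $\Gamma(h_{i+1})$. To start the process, let $E_{-1}(o)$ be the event that all cells within distance 3 of $\Gamma(h_0)$ are seeds. It has probability at least $e^{-CN}$.

*The event $E$.* Let $\Lambda_1=20/\zeta$ and $\Lambda=10\Lambda_1$. Choose $\lfloor\sqrt R/10\rfloor$ apexes within distance $R$ of $z-\Lambda_1R(v_0,1)$, pairwise at least $10\sqrt R$ apart. For each of them,
$$B(z,R)\subset\Gamma(2\Lambda_1R),\qquad B(o,6\Lambda_1R)\subset B(z,\Lambda R).$$
Let $E$ be the event that, for some apex $o$, the event $E_{-1}(o)$ and all $E_i(o)$ with $h_i<2\Lambda_1R$ occur. For the first such apex, list the $O(\log R)$ balls $B(o,3h_i)$ together with the lists supplied by the induction hypothesis. This proves (a).

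*Its probability.* All the events are increasing functions of independent seeds, so by Harris' inequality they are positively correlated. There are $O(N_j)$ steps with $3\kappa h_i<e^{CN_j}$, and each has probability at least $e^{-C'N_j}$. The probabilities of the remaining steps have a product bounded away from zero. A given apex therefore succeeds with probability at least
$$\exp\big(-C(N+N_j^2)\big)\ge\exp(-2CN_{j+1}).\tag{16}$$

Now let $R\ge e^{C''N_{j+1}}$ with $C''$ large. The initial event and the steps with $h_i\le\sqrt R$ use disjoint sets of seeds for different apexes. By (16), all apexes fail in these steps with probability at most $\exp(-R^{1/4})$. By the induction hypothesis, some later step fails for some apex with probability at most $R\exp(-(3\kappa\sqrt R)^c)$. This proves (b), with new constants. ∎

### C. Proof of Theorem 1(ii)

Apply Lemma 8 to $K=\mathbb D$ and $j=k+1$, for which the loading hypothesis is void. Take $R=\exp(CN^{2^k})$ with $C$ large, $t_1=\lceil\Lambda R\rceil$ and $z=(0,t_1)$. The length of the list is polynomial in $N$. By Lemmas 7 and 8, the ball $B(z,R)$ is filled and quiet with probability $1-o(1)$.

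On this event, every cluster in the cell of $z$ was at jammed points in all but $\eta R$ of the last $\lfloor R/4\rfloor$ slots. By the law of large numbers, the expected number of clusters in that cell for which the sum in (13) is below $\mu R/5$ is $o(N)$. All the others have queues of at least $\mu R/10>e^N$. Campbell's formula gives $\mathbb P(Q(t_1)\le e^N)\to0$, and Remark 1 extends this to all $t\ge t_1$.

Fix $t\ge t_1$, and let $\pi=o(1)$ be the probability that the typical cluster, labelled 0, has an empty queue. Its departures differ from those in the saturated network only if it has an empty queue or if another cluster with an empty queue alters its bits. By (1), the mass transport principle and Cauchy–Schwarz, the latter has probability at most
$$C\,\mathbb E\sum_{j\ne0}g_{0j}\mathbf 1\{j\text{ has an empty queue}\}=C\,\mathbb E\big[I_0\mathbf 1\{0\text{ has an empty queue}\}\big]\le C\sqrt\pi.$$
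So the throughput is $a_{\rm sat}+o(1)$, uniformly in $t\ge t_1$. As $a>a_{\rm sat}$, the mean $\mathbb EQ(t)$ grows linearly for large $\sigma$. Since $Q(t)\le t$, there is no proper limiting distribution. ∎

## VII. RESULTS DISCUSSION

Theorem 1 confirms that, for the mobility considered here and high enough speed, no fixed rate above $a_{\rm sat}$ is stable. It also shows that instability says little about how long the network works. For $a<a_k$ and small jitter, the mean throughput over $t\le\exp(cN^{2^k})$ slots is
$$a-\mathbb EQ(t)/t\ \ge\ a-C/t-e^{-cN}.$$
By Lemma 1, if $G\ge4$, the exponent $2^k$ for rates just above $a_{\rm sat}$ is at least $G/8$. No single power of $N$ therefore bounds $\log T$ across all densities.

As an example, take the bipolar model with $G=8$ and a centrally symmetric velocity law. Then (6) gives $a_0\approx137\,a_{\rm sat}$, $a_1\approx5.02\,a_{\rm sat}$ and $a_2\ge1.35\,a_{\rm sat}$. For small jitter and $\sigma\to\infty$, the lifetime behaves as follows.

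| Arrival rate | $\log T$ |
|---|---|
| $a_1<a<a_0$ | $\Theta(\sigma^2)$ |
| $a_2<a<a_1$ | $\Theta(\sigma^4)$ |
| $a_{\rm sat}<a<a_2$ | finite, and at least of order $\sigma^8$ |

The windows require $G>1$, so they concern networks with aggressive access. In the bipolar model they do not raise the best rate obtainable by tuning $q$. They measure how long a network whose access probability is too high for its density goes on carrying its traffic.

The saturation throughput does not depend on the velocity law, whereas the lifetime does, through the numbers $w_k$. These depend on how the velocities are arranged and not on their common scale. A model that redraws all positions independently in each slot discards this information.

The estimates are asymptotic, and we have not evaluated their constants. They do not settle the order of $\log T$ at the thresholds $a=a_k$, or in general for large jitter. Motion without jitter, velocity laws that charge a line (including a common drift), and residual self-interference are not covered.
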